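# When Is Residual Permutation Exact? A Classification for Smooth and for Bounded Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional permutation importance and its causal version, PermuCATE, resample a covariate by regressing it on the others and shuffling the residuals. Their theory assumes that each covariate is a function of the others plus independent noise. This assumption is necessary for the population score to equal the total Sobol index of every bounded treatment-effect function. We determine, in two broad classes, the laws that satisfy it for all covariates at once.

Among laws with a positive $C^2$ density on an open convex set, or on a more general regular domain, the solutions in every dimension are independent products of single variables and of blocks from five explicit families. If all exponential moments are finite, only Gaussian blocks remain.

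Among bounded laws, with no density or smoothness assumed, the solutions are vectors of independent covariates shifted by an independent offset that can be recovered after deleting any one covariate. This result also covers groups of covariates and integer-valued sub-Gaussian covariates. It implies that an additive noise model between dependent bounded random vectors holds in at most one direction, unless the two vectors share a nonconstant function.

## 1. Introduction

Finding the baseline variables that drive the response to a treatment is a central task in the analysis of clinical data. Flexible learners can estimate the Conditional Average Treatment Effect (CATE), and the total Sobol index measures how much each covariate contributes to it (Hines et al., 2022). Estimating this index by refitting requires one new CATE model per covariate.

Paillard et al. (2025) avoid the refits with PermuCATE. For each covariate in turn, their algorithm fits a regression on the remaining covariates, permutes the residuals, and records the increase in causal risk. Its consistency rests on the residual being independent of the remaining covariates. Neither the regression function nor the residual law is specified, so the assumption looks nonparametric. The authors read their experiments on non-Gaussian data as evidence that it is realistic.

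For a single covariate the assumption is indeed nonparametric. A ranking of $d$ covariates, however, imposes it $d$ times on the same joint law. We ask which laws meet all of these constraints.

**Contributions.**

- We show that the assumption is necessary, as well as sufficient, for PermuCATE to target the Sobol index of every bounded CATE (Proposition 3.2).
- We classify all solutions with a positive $C^2$ density on a regular domain, in any dimension and without moment conditions (Theorem 3.4). In this class, one covariate with finite exponential moments forces every covariate that depends on it to be jointly Gaussian with it.
- We classify all bounded solutions, and all light-tailed integer-valued ones, with no regularity assumption and with vector-valued groups allowed (Theorem 3.6).
- We deduce an identifiability theorem for additive noise models between bounded random vectors that share no nonconstant function (Corollary 3.7).

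The proofs are in the appendix.

## 2. Related Work and Setting

### 2.1 Related Work

Residual-based conditional sampling is used by Fisher et al. (2019), Chamma et al. (2023) and Paillard et al. (2025). Reyero-Lobo et al. (2025) justify it under the assumption above, stated for every coordinate, and verify that assumption for Gaussian vectors. Wang et al. (2026) give a heteroskedastic example in which the sampler fails. These works do not determine the set of laws on which it is exact.

Bivariate laws whose conditionals form location families go back to Narumi (1923); see Arnold et al. (1999). The passage from separately affine functions to multi-affine polynomials, which we use, is standard in that literature. With linear regression functions, the question is governed by the theorems of Darmois (1953), Skitovich (1953) and Ghurye and Olkin (1962).

For $d=2$, our question is also that of identifying the direction of an additive noise model. Hoyer et al. (2008) derived a differential equation from mixed derivatives of the log-density, an idea that we borrow. Zhang and Hyvärinen (2009) solved it assuming three derivatives, noise supported on the whole line, and a nondegeneracy condition. Their solutions correspond to the bivariate members of our first three families. Peters et al. (2011) treated integer-valued pairs, and their theorem for finite supports is the closest precursor of Theorem 3.6.

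Theorem 3.4 covers every dimension, needs two derivatives and no nondegeneracy condition, and allows supports with a boundary, where two further families appear. Theorem 3.6 covers arbitrary bounded laws and measurable regression functions, where differentiation and counting arguments are unavailable. Its proof uses zeros of Laplace transforms, a classical tool for the completeness of location families (Mattner, 1992).

### 2.2 Problem setting

Let $X=(X^1,\dots,X^d)$, $d\ge2$, be the covariates, and let $X^{-j}$ omit the $j$th one. The CATE is $\tau(x)=\mathbb E[Y(1)-Y(0)\mid X=x]$.

**Total Sobol index.** The importance of covariate $j$ is
$$\Psi_j^*(\tau)=\mathbb E\big[\mathbb V[\tau(X)\mid X^{-j}]\big].$$

**Residual permutation.** Fix a measurable function $\nu_j$, which stands for the limit of the covariate learner, and put $\varepsilon_j=X^j-\nu_j(X^{-j})$. Let $X_{P,j}$ be $X$ with its $j$th entry replaced by $\nu_j(X^{-j})+\varepsilon_j'$, where $\varepsilon_j'$ has the law of $\varepsilon_j$ and is independent of $X$. With the true CATE and the pseudo-outcome risk, the population value of PermuCATE is
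$$\Psi^j_{\rm CPI}(\tau)=\tfrac12\,\mathbb E\big[(\tau(X)-\tau(X_{P,j}))^2\big].$$

## 3. Covariate Laws for Which PermuCATE Is Exact

**Assumption 3.1 ($\mathrm A_j$).** For some measurable $\nu_j$, the innovation $\varepsilon_j=X^j-\nu_j(X^{-j})$ is independent of $X^{-j}$.

Paillard et al. also center $\varepsilon_j$. Centering does not change $X_{P,j}$, so we omit it.

**Proposition 3.2.** For a given $\nu_j$, the equality $\Psi^j_{\rm CPI}(\tau)=\Psi^*_j(\tau)$ holds for every bounded measurable $\tau$ if and only if $\varepsilon_j$ is independent of $X^{-j}$.

Proof in Appendix A.2. Thus no choice of covariate learner can compensate for a failure of $(\mathrm A_j)$.

### Smooth covariates

**Definition 3.3.** The law of $X$ is *regular* if it has a density $p$ that is positive and $C^2$ on a connected open set $\Omega\subset\mathbb R^d$ and zero elsewhere, and if for each $j$
$$\Omega=\{x:\ x_{-j}\in\Omega_{-j},\ \ \ell_j(x_{-j})<x_j<r_j(x_{-j})\}.$$
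Here $\Omega_{-j}$ is the projection of $\Omega$, and each of $\ell_j,r_j$ is either a continuous real function or identically infinite.

Every open convex set, including $\mathbb R^d$, has this form. The density may vanish, jump or blow up at the boundary.

A polynomial is *multi-affine* if it has degree at most one in each variable. An *upper domain* is an open set that each axis-parallel line either misses or meets in a half-line $(u,\infty)$ with $u$ finite. We write $e^x$ for the vector of coordinatewise exponentials.

**Theorem 3.4.** Let $X$ be regular. Then $(\mathrm A_j)$ holds for every $j$ if and only if the covariates split into mutually independent blocks with the following property. Each block is a single covariate or, after an invertible affine change of each coordinate separately, has a density proportional to an integrable function from this table.

| | Function | Domain | Innovations |
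|---|---|---|---|
| 1 | $\exp(-x^\top Kx/2)$ | whole space | normal |
| 2 | $\exp(\theta^\top x-P(e^x))$ | whole space | log of a gamma variable |
| 3 | $e^{\theta^\top x}P(e^x)^\gamma$, $\gamma<0$ | whole space | logit of a beta variable |
| 4 | $e^{\theta^\top x}P(t)^\gamma$, $\gamma\ne0$ | upper domain | gamma, or minus log of a beta variable |
| 5 | $\exp(-\sum_j x_j)$ | upper domain | exponential |

Here $P$ is multi-affine. In families 2 and 3 its coefficients are nonnegative. In family 4, each $t_j$ is either $x_j$ or $e^{x_j}$, and $P(t)$ is positive on the domain and zero at the endpoint of each axis-parallel section.

Proof in Appendix A.3.

**Corollary 3.5.** Let $X$ be regular and satisfy $(\mathrm A_j)$ for every $j$.

1. If $\mathbb Ee^{s|X^j|}<\infty$ for all $s$, then the block of $j$ is a singleton or is Gaussian.
2. If this moment condition holds for all $j$, then $X$ consists of a Gaussian vector and of single covariates, all mutually independent, and every $\nu_j$ is affine.

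Indeed, each innovation in families 2–5 has an infinite exponential moment. So does $X^j$, which is the sum of that innovation and an independent variable.

### Bounded and integer-valued covariates

We now drop all regularity and allow each $X^j$ to be a vector, as in grouped importance. We call $X^j$ *light-tailed* if $\mathbb E\exp(\|X^j\|^{1+\eta})<\infty$ for some $\eta>0$. Bounded and sub-Gaussian vectors are light-tailed. Statements that one variable is a function of another are meant almost surely.

We call $X$ *irreducible* if every random variable that is a function of $X^{-j}$ for each $j$ is constant. For $d=2$, this is the absence of common information in the sense of Gács and Körner (1973). It holds whenever $X$ has a density that is positive on a connected open set and zero elsewhere, because such a variable is then constant on every box in that set.

**Theorem 3.6.**

1. Let $i\ne j$. Suppose that $X^i$ and $X^j$ are light-tailed, that $(\mathrm A_i)$ and $(\mathrm A_j)$ hold, and that $\varepsilon_j$ is bounded or $X^j$ is integer-valued. Then $\nu_i(X^{-i})$ is a function of $X^{-j}$, and $\nu_j(X^{-j})$ is a function of $X^{-i}$.
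2. Suppose that each $X^j$ is bounded, or is integer-valued and light-tailed. Then $(\mathrm A_j)$ holds for every $j$ if and only if
$$X=\Lambda+(\varepsilon_1,\dots,\varepsilon_d),$$
where $\Lambda,\varepsilon_1,\dots,\varepsilon_d$ are mutually independent and $\Lambda$ is a function of $X^{-j}$ for each $j$. For irreducible $X$, this means that $X^1,\dots,X^d$ are independent.

Proof in Appendix A.4. Part 1 places no condition on the other covariates. It therefore applies when only some variables are resampled through residuals, as in the IHDP experiment of Paillard et al. Taking $d=2$ in part 2 gives the next statement.

**Corollary 3.7.** Let $X^1,X^2$ be bounded random vectors of any dimensions. Suppose that they are dependent and that no nonconstant random variable is a function of each. If $X^2=f(X^1)+N$ with $N$ independent of $X^1$, then there is no representation $X^1=g(X^2)+M$ with $M$ independent of $X^2$. The functions $f$ and $g$ need only be measurable.

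### Stability

The conclusion of Corollary 3.5 persists when the sampler is only close to exact.

**Proposition 3.8.** Let $\mathcal K$ be a set of regular laws with all exponential moments finite, and suppose that $\mathcal K$ is compact in total variation. For every $\eta>0$ there is $\delta>0$ with the following property. If the law of $X$ is in $\mathcal K$, and for each $j$ some $\nu_j$ brings the law of $X_{P,j}$ within $\delta$ of it, then it is within $\eta$ of a law of the form in Corollary 3.5(2). All distances are in total variation.

Proof in Appendix A.5.

## 4. Examples

**Non-Gaussian solutions.** Each of families 2–5 contains dependent laws in every dimension.

- In family 2, take $P(t)=\sum_jt_j+\prod_jt_j$ and all $\theta_j>0$.
- In family 3, $P(t)=1+\sum_jt_j$ gives the log-ratios of a Dirichlet vector.
- Family 4 contains $e^{-\sum_jx_j}\det(\operatorname{diag}(x)-W)^\gamma$, with $W$ symmetric and $\gamma>0$, on the set where the matrix is positive definite. The same formula with $\gamma=-1/2$ and nonnegative $W$ gives, up to rescaling, the law that Sabot et al. (2017) introduced for reinforced random processes.
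- In family 5, take the domain $\{x\in(0,\infty)^d:\prod_jx_j>1\}$.

For instance, the density proportional to $e^{-x_1-x_2}(x_1x_2-1)$ on $\{x_1>0,\ x_1x_2>1\}$ satisfies both $X^2=1/X^1+\varepsilon_2$ and $X^1=1/X^2+\varepsilon_1$, with gamma innovations.

**Laws that are ruled out.** A finite mixture of nondegenerate Gaussians is regular and sub-Gaussian. It therefore violates some $(\mathrm A_j)$ unless it has the product form of Corollary 3.5(2). Every dependent law with a positive density on a bounded connected open set also violates some $(\mathrm A_j)$.

For a concrete bias, take the uniform law on the unit disc, $\tau(x)=x_1x_2$, and the correct conditional mean $\nu_1=0$. Then $\Psi_1^*=1/24$ and $\Psi^1_{\rm CPI}=5/96$, an overestimate of 25%.

**Role of the hypotheses.** The function
$$\exp\big((x_1+x_2)/3-\max(0,x_1,x_2)\big)$$
defines a dependent law on $\mathbb R^2$ and one on $\mathbb Z^2$. Both satisfy $(\mathrm A_1)$ and $(\mathrm A_2)$ with $\nu_j(u)=\max(0,u)$. Hence smoothness cannot be dropped from Theorem 3.4, nor light tails from the integer case of Theorem 3.6.

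The offset $\Lambda$ is also needed. An example is $X^j=2B+\varepsilon_j$, with $B$ Bernoulli and the $\varepsilon_j$ uniform on $(0,1)$, all independent.

Finally, Corollary 3.5 does not extend to groups. Let $(G_1,G_2)$ be Gaussian and independent of $W$. Then the groups $(G_1+\phi(W),W)$ and $G_2$ satisfy the assumption for any $\phi$.

## 5. Discussion

Imposed on every covariate, the additive-innovation assumption is far more restrictive than its form suggests. For regular laws with all exponential moments, it says that the dependent covariates are jointly Gaussian. A nonlinear covariate learner then adds no law on which the method is exact. For bounded irreducible laws, it says that the covariates are independent, in which case ordinary permutation is already exact.

Good performance of residual permutation on other data should therefore be explained by approximation, or by properties of the particular CATE. Exactness for all effect functions requires a sampler whose residual law can change with the conditioning variables.

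**Limitations and future work.** These results concern population quantities. They do not say that the bias is large for a given $\tau$, and Proposition 3.8 gives no explicit modulus. They do not restrict methods that assume independent noise for one variable only, such as that of Jin et al. (2025). We have not classified laws that are neither regular nor covered by Theorem 3.6. In particular, we do not know whether Corollary 3.5(2) holds for every irreducible sub-Gaussian law.

## Impact Statement

This theoretical work delimits an assumption behind importance rankings used in biomarker research. It may help analysts decide when a richer conditional sampler is needed.

## A. Supplementary Materials

### A.1 Notations and standard facts

We write $V=-\log p$ on $\Omega$, and subscripts on $V$ denote partial derivatives. A *section* is the intersection of $\Omega$ with an axis-parallel line. A *slice* is its intersection with a plane parallel to two axes.

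We use three textbook facts.

- **(F1)** A measurable function is approximately continuous almost everywhere (Evans and Gariepy, 1992).
- **(F2)** If the quotient of two entire functions of finite order is entire, it has finite order (Levin, 1996).
- **(F3)** *Phragmén–Lindelöf.* Suppose that an entire function of order at most $\rho$ is bounded by $K$ on the boundary of a strip, or of a sector of opening less than $\pi/\rho$. Then it is bounded by $K$ inside. The same conclusion holds on a half-plane if the function is bounded there (Levin, 1996).

### A.2 Proof of Proposition 3.2

If $\varepsilon_j$ is independent of $X^{-j}$, then $X$ and $X_{P,j}$ are conditionally i.i.d. given $X^{-j}$, which gives the equality.

Conversely, take $\tau(x)=\chi(x_j-\nu_j(x_{-j}))$ with $\chi$ bounded. Then $\Psi^j_{\rm CPI}(\tau)=\mathbb V[\chi(\varepsilon_j)]$, so
$$\Psi^j_{\rm CPI}(\tau)-\Psi_j^*(\tau)=\mathbb V\big[\mathbb E[\chi(\varepsilon_j)\mid X^{-j}]\big].$$
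This vanishes for every $\chi$ only under independence. ∎

### A.3 Proof of Theorem 3.4

#### Sufficiency

The assumption is preserved by independent products and by coordinatewise affine maps, and it holds for Gaussian vectors. In the other families, almost every section has finite mass, and the density along it is proportional to the following function of $x_j$.

- Family 2: $\exp(\theta_jx_j-ke^{x_j})$. Finite mass gives $k>0$. Take $\nu_j=-\log k$.
- Family 3: $e^{\theta_jx_j}(k_0+k_1e^{x_j})^\gamma$. Finite mass gives $k_0,k_1>0$. Take $\nu_j=\log(k_0/k_1)$.
- Families 4 and 5: $e^{\theta_jx_j}(x_j-u)^\gamma$, $e^{\theta_jx_j}(e^{x_j-u}-1)^\gamma$ or $e^{-x_j}$, on $(u,\infty)$. Take $\nu_j=u$.

In each case the conditional law of $X^j-\nu_j$ is fixed and is the one in the table.

For necessity, assume from now on that $(\mathrm A_j)$ holds for every $j$.

#### Regularity of the regression functions

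**Lemma A.1.** For each $j$ there are an open interval $D_j$, a function $b_j\in C^2(D_j)$ with $e^{-b_j}$ integrable, an open set $Z_j\subset\Omega_{-j}$ of full measure, and a version of $\nu_j$ that is continuous on $Z_j$, with the following properties.

1. For $z\in Z_j$, the section over $z$ is $\nu_j(z)+D_j$, and $V_j=b_j'(x_j-\nu_j(z))$ on it.
2. If $D_j\ne\mathbb R$, then $Z_j=\Omega_{-j}$. If $D_j=\mathbb R$, then $Z_j$ is the set of $z$ over which $V$ is not affine in $x_j$.
3. If $b_j$ is not affine, then $\nu_j\in C^2(Z_j)$.

*Proof.* Write $y=x_j$ and drop the index. For $z$ in a set $Z_0$ of full measure, the normalized section density is the density of $\nu(z)+\varepsilon$. Each such density is positive and continuous on an open interval and zero elsewhere. This defines $D$ and $b$, and gives property 1 on $Z_0$. The shift in property 1 is unique, because no probability law is invariant under a nonzero translation.

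If $D\neq\mathbb R$, then on $Z_0$ the function $\nu$ differs by a constant from a continuous endpoint function. So $\nu$ and property 1 extend to $\Omega_{-j}$ by continuity.

Next suppose that $b$ is not affine, and choose $n_1,n_2$ with $b'(n_1)\neq b'(n_2)$. Let property 1 hold at $z_0$, and put $y_k=\nu(z_0)+n_k$. By the implicit function theorem,
$$b(y_1-u)-b(y_2-u)=V(y_1,z)-V(y_2,z)\tag{1}$$
has a unique solution $u=\tilde\nu(z)$ near $(z_0,\nu(z_0))$, and $\tilde\nu$ is $C^2$. Thus property 3 follows once $\nu$ is known to be continuous.

It remains to treat $D=\mathbb R$. All sections are then whole lines, and $b$ is not affine. By (F1), for almost every $z_0$ we have $\nu=\tilde\nu$ on a set of density one at $z_0$. For fixed $y$, the $C^1$ functions $V_y(y,z)$ and $b'(y-\tilde\nu(z))$ agree on that set, so their gradients agree at $z_0$:
$$\nabla_zV_y(y,z_0)=-V_{yy}(y,z_0)\nabla\tilde\nu(z_0).$$
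Hence $V_{yy}(y',z)\nabla_zV_y(y,z)$ is symmetric in $(y,y')$ for almost every $z$, and by continuity for every $z$.

On the open set $Z\supset Z_0$ described in property 2, it follows that $\nabla_zV_y=-V_{yy}\,\omega(z)$ for a continuous vector field $\omega$. Along a segment $z(s)$ in $Z$, the quantity
$$V_y\Big(y+\int_0^s\omega(z(r))^\top z'(r)\,dr,\ z(s)\Big)$$
is therefore constant. In any ball contained in $Z$, start such segments at one point of $Z_0$. This gives property 1 throughout the ball, with a continuous shift. Uniqueness of the shift makes these local definitions agree. ∎

#### The dependence graph

Write $i\sim j$ if $\nu_j$ is not locally constant in $x_i$ on $Z_j$.

Suppose that $i\not\sim j$. Then $V_{ij}=0$ on a dense set, and hence on $\Omega$. The endpoints of the $j$-sections are locally constant in $x_i$, so each connected component of each $(i,j)$-slice is a rectangle. The density is a product on that rectangle, and so $j\not\sim i$. The relation is thus symmetric.

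Now suppose that $i\sim j$. Fix the other coordinates, put $x=x_i$ and $y=x_j$, and let $\Sigma$ be a connected component of the slice. Its projections are open intervals $I$ and $J$. It contains the whole row and the whole column through each of its points.

Rename $(\nu_j,b_j,D_j)$ as $(f,b,D_b)$, and $(\nu_i,b_i,D_i)$ as $(g,a,D_a)$. The functions $f$ and $g$ are defined on open sets $I_1\subset I$ and $J_1\subset J$. There,
$$V_y=b'(n),\quad V_x=a'(m),\qquad\text{where } n=y-f(x),\quad m=x-g(y).\tag{2}$$

By continuity of $\nu_j$ and Fubini's theorem, we can choose $\Sigma$ so that:

- $\int_\Sigma e^{-V}<\infty$;
- $I\setminus I_1$ and $J\setminus J_1$ are null sets;
- $f$ is not locally constant.

The symmetry argument above, applied within $\Sigma$, shows that $g$ is not locally constant either.

Say that $b$ has *Riccati type with coefficient $c$* if $b''$ never vanishes and
$$b''=c\,(b')^2+c_1b'+c_0\quad\text{on }D_b\tag{3}$$
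for some constants $c_1,c_0$. This equation also defines the quadratic variance families of Morris (1982).

**Lemma A.2.** If $i\sim j$, then:

1. $D_a$ and $D_b$ are both half-lines or both equal to $\mathbb R$.
2. Either $a$ and $b$ are both affine, or both have Riccati type with the same coefficient.
3. In the Riccati case, neither $a'$ nor $b'$ extends past a finite endpoint as a solution of its equation.

*Proof.*

**Step 1: two impossible configurations.**

(a) Suppose that $f$ and $g$ are defined on $\mathbb R$, and that for some $(h,k)\neq0$,
$$f(x+h)=f(x)+k,\qquad g(y+k)=g(y)+h.$$
Translation by $(h,k)$ then preserves $\Sigma$, $m$ and $n$. By (2), it changes $V$ by a constant. Since the mass is finite, that constant is zero. This gives a nonzero finite measure invariant under a nonzero translation, which is impossible.

(b) Suppose that $I_1=I$, $J_1=J$, and that $f,g$ are affine with $f'g'=1$. Then $m$ is a function of $n$. For any $n\in D_b$, the points of $\Sigma$ on the line $y-f(x)=n$ are exactly those with $x\in I$. They are also exactly those with $y\in J$. So $J=f(I)+n$ for all $n\in D_b$, which forces $I=J=\mathbb R$. This is configuration (a).

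**Step 2: the boundary.** Let $n_0$ be a finite endpoint of $D_b$. Then $I_1=I$. The columns are not all equal, so the rows are not whole lines. Hence $D_a\ne\mathbb R$ and $J_1=J$.

If $x\in I$ and $y=f(x)+n_0\in J$, then $(x,y)$ is a limit of points of $\Sigma$ but is not in $\Sigma$. So $x-g(y)$ is an endpoint of $D_a$. By continuity, locally on the open set $\{x:f(x)+n_0\in J\}$,
$$g(f(x)+n_0)=x-m_0\tag{4}$$
for an endpoint $m_0$ of $D_a$. Since $J=f(I)+D_b$, this open set contains $\{f>\inf f\}$ if $n_0$ is the left endpoint. It contains $\{f<\sup f\}$ if $n_0$ is the right endpoint.

Suppose now that $D_b=(n_0,n_1)$ is bounded. The two sets cover $I$, so (4) makes $f$ locally injective, and hence strictly monotone. Both sets then equal $I$, and
$$g(f(x)+n_k)=x-m_k\qquad(x\in I,\ k=0,1).$$
The row at height $f(x)+n_0$ lies on the side of $x$ where $f$ is smaller. The row at height $f(x)+n_1$ lies on the other side. So $m_0\ne m_1$, and $D_a$ is bounded.

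By symmetry, $g$ is strictly monotone and $g(y)+m_k\in I$ for all $y\in J$ and $k=0,1$. It follows that $I$ is stable under adding $\pm h$, where $h=m_1-m_0$. Thus $I=\mathbb R$, and likewise $J=\mathbb R$. Moreover,
$$g(f(x+h)+n_1)=x-m_0=g(f(x)+n_0),$$
so $f(x+h)=f(x)+n_0-n_1$. In particular $f$ maps onto $\mathbb R$, and (4) gives $g(y+n_0-n_1)=g(y)+h$. This is configuration (a), a contradiction. Together with the symmetric argument, this proves claim 1.

**Step 3: a local differential equation.** If $b$ is affine, then $V_{xy}=0$. If $a$ were not affine, (2) would give $a''(m)g'(y)=0$ for all $m\in D_a$ and $y\in J_1$, and so $g'=0$. Hence $a$ and $b$ are both affine or both not affine.

Assume the latter. Then $f$ and $g$ are $C^2$, and computing $V_{xy}$ in two ways gives
$$b''(n)f'(x)=a''(m)g'(y)\quad\text{on }\Sigma\cap(I_1\times J_1).\tag{5}$$
Call a point *active* if both sides are nonzero.

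Consider an active point where $f'g'\ne1$. Near it, $(m,n)$ is a $C^2$ coordinate system. Holding $m$ fixed in $b''(n)=a''(m)g'(y)/f'(x)$ shows that $b''$ is locally $C^1$. The same holds for $a''$.

For distinct $y_1,y_2$ near $y$, equation (1) reads
$$b(y_1-f(x))-b(y_2-f(x))=a(x-g(y_1))-a(x-g(y_2))+\text{const}.$$
Since $b''\neq0$ here, the implicit function theorem makes $f$ locally $C^3$, and likewise $g$. Repeating the previous argument shows that $a''$ and $b''$ are locally $C^2$.

Take the logarithm of the absolute value of (5), apply $\partial_x\partial_y$, and divide by (5). This yields
$$\frac{(\log|b''|)''}{b''}(n)=\frac{(\log|a''|)''}{a''}(m).\tag{6}$$
As $m$ and $n$ are independent coordinates, both sides equal a constant $2c$. Two integrations give (3) near $n$.

**Step 4: continuation.** We first make an observation. Suppose that an equation of the form (3) holds near every point where $b''\ne0$. Its coefficients are locally unique, so they are constant on each component of $\{b''\ne0\}$. A nonconstant solution $b'$ of (3) cannot reach an equilibrium in finite time. Such a component therefore has no endpoint inside $D_b$, and $b$ has Riccati type.

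For $n_*\in D_b$ with $b''(n_*)\ne0$, put
$$E=\{x\in I_1:\ f'(x)\ne0,\ f(x)+n_*\in J_1\}.$$
This set is open. It is dense in $\{f'\ne0\}$, because $f$ is a local diffeomorphism there and $J\setminus J_1$ is null. The points $(x,f(x)+n_*)$ with $x\in E$ are active. Call $n_*$ *exceptional* if $f'g'=1$ at all of them. If $b$ has no exceptional point, then Step 3 and the observation show that $b$ has Riccati type.

Suppose that $n_*$ is exceptional. Then $m=x-g(f(x)+n_*)$ is locally constant on $E$, and (5) gives $f'(x)^2=a''(m)/b''(n_*)$. So $f''=0$ on $E$, and hence on $\{f'\neq0\}$. It follows that $f$ is affine with nonzero slope on a whole component of $I_1$.

That component is all of $I$. Otherwise it has an endpoint $x_0\in I\setminus I_1$, and then $D_b=\mathbb R$. Since $f$ has a finite limit at $x_0$, the function $V_y(x_0,\cdot)$ is a translate of $b'$. It is nonconstant, so $x_0\in I_1$, a contradiction.

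By configuration (b), $a$ and $b$ cannot both have exceptional points. So one of them, say $a$, has Riccati type. If $b$ has an exceptional point, then $f$ is affine. Near any $n$ with $b''(n)\neq0$, we may then hold $y$ fixed in (5) and integrate, obtaining
$$b'(n)=k_1a'(k_2n+k_3)+k_4,\qquad k_1k_2\ne0.$$
Thus $b$ locally satisfies an equation of the form (3), and the observation applies again.

Both functions therefore have Riccati type. In particular they are smooth, so (6) holds at every active point, and their coefficients agree. This proves claim 2.

**Step 5: no truncation.** Suppose that $b'$ extends as a solution past a finite endpoint $n_0$. Then $b''(n_0)$ is finite and nonzero. If $f'(x)\neq0$, then $f(x)$ is not an extreme value of $f$. So (4) holds near $x$ and gives $f'(x)g'(f(x)+n_0)=1$.

Let $n\to n_0$ in (5) with $x$ fixed. We obtain
$$\lim_{m\to m_0}a''(m)=b''(n_0)f'(x)^2.$$
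Hence $f'$ is locally constant wherever it is nonzero, and $f$ is affine. The limit is finite, so $a'$ also extends past $m_0$, and by symmetry $g$ is affine. This is configuration (b), which proves claim 3. ∎

#### Splitting into blocks

Let $C$ be a connected component of the graph, and let $C'$ be its complement, assumed nonempty. Suppose that two segments in $\Omega$ start at the same point, one in a direction $i\in C$ and one in a direction $j\in C'$. Since $i\not\sim j$, the rectangle they span lies in $\Omega$.

For $x\in\Omega$, let $F_C$ be the component containing $x_C$ of the open set $\{u:(u,x_{C'})\in\Omega\}$. Define $F_{C'}$ likewise. Any two points of a connected open set are joined by an axis-parallel polygonal path. Filling in rectangles along two such paths gives $F_C\times F_{C'}\subset\Omega$.

Every point of this product generates the same product. These open products thus partition the connected set $\Omega$, so $\Omega=F_C\times F_{C'}$. All mixed derivatives of $V$ across the two factors vanish. Hence $V$ is a function of $x_C$ plus a function of $x_{C'}$, and the components of the graph are independent blocks.

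#### Identifying a block

Restrict $p$, $V$ and $\Omega$ to a block with at least two coordinates. By Lemma A.2, either all its $b_j$ are affine, or all have Riccati type with a common coefficient $c$. Affine changes of a coordinate do not alter $c$. Identities along sections, first obtained over $Z_j$, extend to all sections by continuity.

*Affine case.* Each $D_j$ is unbounded and $e^{-b_j}$ is integrable. After an affine change, $D_j=(0,\infty)$ and $b_j'=1$. Thus $V_j=1$ on an upper domain, which is family 5.

*Case $c=0$.* Equation (3) is linear, so $D_j=\mathbb R$ by Lemma A.2(3). By integrability, after an affine change and up to a constant, $b_j(n)$ equals $n^2/2$ or $e^n-\theta_jn$.

These two kinds cannot be adjacent. Indeed, if $b$ is quadratic, then on the slice $V=y^2/2+y\,u(x)+v(x)$. Since $V_{xx}\ge0$ for all $y$, we get $u''=0$. Then $a''(x-g(y))$ does not depend on $y$, which excludes $a''(m)=e^m$.

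If all the $b_j$ are quadratic, then $V-\|x\|^2/2$ is affine in each coordinate, and so it is a multi-affine polynomial. Almost every slice has finite mass, which forces $|V_{ij}|<1$ almost everywhere for $i\ne j$. Being a bounded polynomial, $V_{ij}$ is constant. After centering, this is family 1.

Otherwise, $V+\theta^\top x$ is affine and nondecreasing in each $e^{x_j}$, so it equals $P(e^x)$ with $P$ multi-affine. A multi-affine polynomial that is nonnegative on the positive orthant has nonnegative coefficients: send one variable to $0$ and to $\infty$, and use induction. Apply this to each partial derivative of $P$, and absorb the constant term into the normalization. This is family 2.

*Case $c\neq0$.* By (3), the function $w=e^{-cb_j}$ solves
$$w''=c_1w'-cc_0w.$$
By Lemma A.2(3), $D_j$ is a maximal interval on which this solution is positive. Since $D_j$ is unbounded, the characteristic roots are real. Since $b_j$ is not affine, $w$ is not a single exponential.

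Put $\gamma=1/c$. After an affine change, $e^{-b_j}$ is therefore proportional to one of
$$e^{\theta_jn}(1+e^n)^\gamma\ \text{ on }\mathbb R,\qquad e^{\theta_jn}(e^n-1)^\gamma\ \text{ on }(0,\infty),\qquad e^{\theta_jn}n^\gamma\ \text{ on }(0,\infty).$$
Set $t_j=e^{x_j}$ in the first two cases and $t_j=x_j$ in the third. Then $(p\,e^{-\theta^\top x})^{1/\gamma}$ is affine in each $t_j$ separately. It is a multi-affine polynomial in $t$ on every box in $\Omega$, and by connectedness it is a single polynomial $P(t)$ on $\Omega$.

By Lemma A.2(1), the first case occurs for all coordinates of the block or for none. If it occurs for all, then $P$ is positive on the orthant and integrability gives $\gamma<0$. This is family 3. If it occurs for none, then $\Omega$ is an upper domain and $P(t)$ vanishes at the endpoint of every section. This is family 4. ∎

### A.4 Proof of Theorem 3.6

**Lemma A.3.** Let $S$ be a real random variable that is bounded, or is integer-valued with $\mathbb E\exp(c|S|^{1+\eta})<\infty$ for some $c,\eta>0$. Let $\chi$ be a random variable with values in $[0,1]$. If
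$$R(t)=\frac{\mathbb E[\chi e^{tS}]}{\mathbb E[e^{tS}]}$$
extends to an entire function, then $R$ is constant.

*Proof.* By Young's inequality, the numerator and the denominator are entire of finite order. By (F2), so is $R$. Also $0\le R\le1$ on the real line. By Liouville's theorem, it suffices to show that $R$ is bounded.

If $S$ is integer-valued, then $R$ has period $2\pi\mathrm i$. Applying (F3) on the strip $0\le\operatorname{Im}t\le2\pi$ gives $|R|\le1$.

Now let $S$ be bounded, with essential supremum $s_+$. On the right half-plane, the function
$$u(t)=\log\big|\mathbb Ee^{t(S-s_+)}\big|$$
is subharmonic and nonpositive, and $\log^+|R|\le-u$. For real $r\to\infty$ we have $u(r)=o(r)$. By the sub-mean inequality, the average of $\log^+|R|$ over the disc with center $r$ and radius $r$ is therefore $o(r)$.

Fix $|\varphi|<\pi/2$, and let $t=\rho e^{\mathrm i\varphi}$ and $r=\rho/\cos\varphi$. Then $|t-r|=r|\sin\varphi|$, so that disc contains the disc with center $t$ and radius $(1-|\sin\varphi|)r$. Since $\log^+|R|$ is subharmonic and nonnegative,
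$$\log^+|R(\rho e^{\mathrm i\varphi})|=o(\rho).$$
Using the essential infimum of $S$ gives the same bound on rays in the left half-plane.

For $\delta>0$, the function $R(t)e^{\mathrm i\delta t}$ is thus bounded on every nonvertical ray of the closed upper half-plane. Divide that half-plane into finitely many narrow sectors with nonvertical sides. By (F3), the function is bounded on each sector, hence on the half-plane, and hence it is bounded by $1$ there. Letting $\delta\to0$ gives $|R|\le1$ on the upper half-plane. The lower half-plane follows by conjugation. ∎

**Proof of part 1.** Let $W$ collect the covariates other than $X^i$ and $X^j$. Put $U=\nu_i(X^{-i})$ and $T=(U,W)$. We have $X^i=U+\varepsilon_i$, with $\varepsilon_i$ independent of $(X^j,W)$. Therefore
$$X^i\text{ and }X^j\text{ are conditionally independent given }T.\tag{7}$$

Fix a nonzero integer vector $\theta$, and let $S=\theta^\top X^j$. By independence and Fubini's theorem, $\varepsilon_i$ and $\varepsilon_j$ inherit all exponential moments from $X^i$ and $X^j$. By $(\mathrm A_j)$,
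$$\mathbb E[e^{tS}\mid X^{-j}]=e^{t\theta^\top\nu_j(X^{-j})}L(t),\qquad L(t)=\mathbb Ee^{t\theta^\top\varepsilon_j},\quad t\in\mathbb C.\tag{8}$$

Let $\zeta$ be a zero of $L$ of order greater than $k\ge0$, and put $H=S^ke^{\zeta S}$. This variable is integrable, and differentiating (8) gives $\mathbb E[H\mid X^i,W]=0$. Using $(\mathrm A_i)$, for all real vectors $s,s'$,
$$0=\mathbb E\big[He^{\mathrm i(s^\top X^i+s'^\top W)}\big]=\mathbb E\big[e^{\mathrm is^\top\varepsilon_i}\big]\;\mathbb E\big[He^{\mathrm i(s^\top U+s'^\top W)}\big].$$
The first factor on the right is real-analytic and equals one at the origin, so it is nonzero on a dense set. The second factor is continuous, so it vanishes identically. Uniqueness of Fourier transforms gives $\mathbb E[H\mid T]=0$.

Let $\chi$ be the logistic function applied to one coordinate of $U$. By (7),
$$\mathbb E[\chi H\mid X^{-j}]=\mathbb E\big[\chi\,\mathbb E[H\mid T,X^i]\ \big|\ X^{-j}\big]=0.$$
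There are only countably many triples $(\theta,\zeta,k)$. Hence, for almost every value of $X^{-j}$ and for every $\theta$, the entire function $t\mapsto\mathbb E[\chi e^{tS}\mid X^{-j}]$ vanishes at each zero of (8) with at least the same multiplicity. Its quotient by (8) is therefore entire.

Under the conditional law, $S$ satisfies the hypothesis of Lemma A.3, so the quotient is constant. Its value at $t=0$ is $\bar\chi=\mathbb E[\chi\mid X^{-j}]$. Thus
$$\mathbb E\big[(\chi-\bar\chi)e^{\mathrm ir\theta^\top X^j}\ \big|\ X^{-j}\big]=0$$
for all real $r$ and all integer vectors $\theta$.

The frequencies $r\theta$ are dense. Given $X^{-j}$, the variable $\chi$ is a function of $X^j$. By Fourier uniqueness, $\chi=\bar\chi$ almost surely. This holds for each coordinate of $U$, so $U$ is a function of $X^{-j}$.

Consequently $(X^i,T)$ and $X^{-j}$ generate the same $\sigma$-field, up to null sets. By (7),
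$$\nu_j(X^{-j})+\mathbb E\varepsilon_j=\mathbb E[X^j\mid X^i,T]=\mathbb E[X^j\mid T],$$
which is a function of $X^{-i}$. ∎

**Proof of part 2.** Suppose that every $(\mathrm A_j)$ holds. If $X^j$ is bounded, then so is $\varepsilon_j$, by independence. Part 1 therefore applies to every pair. It shows that
$$\Lambda=\big(\nu_1(X^{-1}),\dots,\nu_d(X^{-d})\big)$$
is a function of each $X^{-j}$.

For $k\ne j$, the innovation $\varepsilon_k=X^k-\Lambda^k$ is then also a function of $X^{-j}$. So each $\varepsilon_j$ is independent of $(\Lambda,(\varepsilon_k)_{k\ne j})$, which gives mutual independence. If $X$ is irreducible, then $\Lambda$ is constant.

Conversely, in the stated representation $\Lambda^j$ is a function of $X^{-j}$, while $X^{-j}$ is a function of $(\Lambda,(\varepsilon_k)_{k\neq j})$. Thus $(\mathrm A_j)$ holds. ∎

### A.5 Proof of Proposition 3.8

We first show that the set of laws satisfying $(\mathrm A_j)$ is closed in total variation. Let $Q_k\to Q$, where each $Q_k$ satisfies $(\mathrm A_j)$, and choose the conditional laws $Q_k(\cdot\mid z)$ of $X^j$ to be translates of one another. We have
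$$\int\|Q_k(\cdot\mid z)-Q(\cdot\mid z)\|_{\rm TV}\,Q(dz)\le2\|Q_k-Q\|_{\rm TV}.$$
Along a subsequence, the conditional laws therefore converge for $Q$-almost every $z$. Fix one such point $z_0$. For any other such $z$, the law $Q(\cdot\mid z)$ is a limit of translates of $Q(\cdot\mid z_0)$. Tightness keeps the shifts bounded, so $Q(\cdot\mid z)$ is itself a translate. The shift is a difference of lower medians, and so it is measurable. Hence $Q$ satisfies $(\mathrm A_j)$.

Suppose now that the proposition fails for some $\eta$. By compactness, there is a sequence of counterexamples with $\delta\to0$ that converges to some $Q\in\mathcal K$. For each $j$, the laws of the corresponding vectors $X_{P,j}$ also converge to $Q$, and they satisfy $(\mathrm A_j)$ by construction. So $Q$ satisfies every $(\mathrm A_j)$, and by Corollary 3.5 it has the stated form. This contradicts the sequence staying at distance at least $\eta$ from all such laws. ∎
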